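# Local Generalized Nash Equilibria Under Arbitrary Compact Coupling Constraints: An Asymptotically Sharp Threshold for Scalar Strategies

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask which strongly monotone games have a local generalized Nash equilibrium (LGNE) on every nonempty compact coupled feasible set, whatever its shape or topology. Let $\ell$ and $\mu$ be the global Lipschitz and strong monotonicity constants of the pseudogradient. For $N$ agents with scalar strategies, we prove that the critical value of $\ell/\mu$ is**

$$1+\frac{\pi^2/8+o(1)}{\ln^2N}.$$

**Below this value an LGNE always exists. Above it, some quadratic game with a single smooth constraint has none. If equal Lagrange multipliers are required, or if strategies have dimension at least two, the critical value is $1$. For scalar strategies, we also show that the same asymptotic threshold governs the convergence of sequential local best responses in arbitrary order. Finally, on networks of degree at most $\Delta$, the critical value exceeds $1$ by a quantity of order $\max\{1/\Delta,1/\ln^2N\}$.**

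***Index Terms*—Best-response dynamics, generalized Nash equilibrium (GNE), network games, nonconvex coupling constraints, potential functions.**

## I. Introduction

When self-interested agents share a resource or a physical network, the choices of each one restrict those of the others. If the shared feasible set is convex and compact, a *generalized Nash equilibrium* (GNE) exists under the usual continuity and convexity assumptions on the costs [1]. Many constraints of interest, such as the power flow equations, are not convex. For these, Scarabaggio, Carli, Grammatico, and Dotoli [2] introduced the *local GNE* (LGNE), at which no agent gains by a unilateral move within the tangent cone. They also introduced its *variational* refinement (vLGNE), at which all agents have the same multipliers.

Existence results for nonconvex sets usually restrict the set. Cornet and Czarnecki [3] work with sufficiently regular compact sets of nonzero Euler characteristic. Jordan and Kamgarpour [4] assume agentwise convexity and an agentwise constraint qualification, which make each component contractible. Alternatively, one can assume a smooth potential [5], whose minimizers are equilibria on any set. For games that are only close to potential games, the methods of [6], [7] give approximate equilibria. Local equilibria of certain polynomial games can be computed when they exist [8].

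A further route is proposed in [2, Sec. V], where topological assumptions are exchanged for monotonicity of the pseudogradient. However, [2, Th. 3] requires $\mu\ge\ell$, which forces the pseudogradient to have the form $\mu(x-\bar x)$. Moreover, the existence claim of [2, Th. 4], made for all monotone Lipschitz pseudogradients, does not hold as stated (Example 1). This leaves a question: *how far can $\ell/\mu$ exceed $1$ before some coupling constraint destroys every local equilibrium?*

For vLGNEs, and for agents with vector strategies, there is no room at all. For LGNEs with scalar strategies, we show that the room is $(\pi^2/8+o(1))/\ln^2N$. Equivalently, as $\kappa=\ell/\mu$ decreases to $1$, the smallest counterexample has $\exp\big((\pi/2+o(1))/\sqrt{\kappa^2-1}\big)$ agents.

The proof also gives a convergence result. Classical conditions for updates in arbitrary order require a contraction in a weighted maximum norm [9], [10]. A Euclidean Lipschitz constant $q$ of the best-response map guarantees this only for $q$ of order $N^{-1/2}$. For scalar strategies, we show that $q<(\pi/2-o(1))/\ln N$ suffices, and that $\pi/2$ cannot be increased.

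Several ingredients come from earlier work. Our measure of the size of a closed curve is a vector-valued relative of the interpolation norm between bounded variation and bounded sequences studied by Pisier and Xu [11], [12]. The $N$-dimensional subspaces of their space are within distance $O(\ln N)$ of Euclidean space, which is the precedent for the order of magnitude in Lemma 2 when the map is linear. Lemma 2 covers nonlinear maps and has the sharp leading constant. Lemma 3 uses a form of rainflow counting, or one-dimensional persistence [13]. Defining a potential as a supremum over paths follows Rockafellar [14]. The constant in our counterexample is Mathias's norm of the triangular sign multiplier [15], and logarithmic losses from triangular truncation are known for cyclic relaxation methods [16].

Section II fixes the setting, and Section III defines the threshold. Section IV determines it asymptotically. Section V treats the dynamics, Section VI treats network games, and Section VII concludes. Appendix A collects the notions on loops that we use, and Appendix B contains the proofs.

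*Basic notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the sum and maximum norms, and $\mathbf 1$ is the vector of ones. Lipschitz constants refer to the Euclidean norm. The tangent cone $T(\mathcal X,x)$ consists of the limits of $(x^k-x)/t_k$ with $x^k\in\mathcal X$ and $t_k\downarrow0$. The matrix $R$ maps $(y_1,y_2,y_3,\dots)$ to $(-y_2,y_1,0,\dots,0)$.

## II. Generalized Nash Equilibrium Problems

Each of $N\ge2$ agents chooses $x_i\in\mathbb R^n$ to minimize a cost $f_i(x_i,x_{-i})$, defined on all of $\mathbb R^{Nn}$. The collective strategy must lie in a shared set $\mathcal X$. The pseudogradient $F$ has blocks $F_i=\nabla_{x_i}f_i$. The first assumption is in force throughout.

*Assumption 1:* Every function $f_i(\cdot,x_{-i})$ is convex and of class $C^1$. ■

*Assumption 2:* There are $\ell\ge\mu>0$ such that $F$ is $\ell$-Lipschitz and $(F(x)-F(y))^\top(x-y)\ge\mu\|x-y\|^2$ on $\mathbb R^{Nn}$. ■

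*Definition 1 (LGNE and vLGNE [2]):* A point $x^*\in\mathcal X$ is an LGNE if, for each $i$,

$$f_i(x^*)\le f_i(y,x^*_{-i})\quad\text{whenever }(y,x^*_{-i})\in x^*+T(\mathcal X,x^*).$$

It is a vLGNE if $F(x^*)^\top d\ge0$ for all $d\in T(\mathcal X,x^*)$. ■

Under the constraint qualification assumed in [2], the tangent cone equals the linearized cone used there.

Call $d$ an *improving direction* at $x$ if only one block of $d$ is nonzero and $F(x)^\top d<0$. By convexity, $x\in\mathcal X$ is an LGNE exactly when $T(\mathcal X,x)$ contains no improving direction.

## III. Universal Solvability: Definition and Examples

*Definition 2 (Threshold):* A game is *universally solvable* if it has an LGNE on every nonempty compact set. We denote by $\kappa_N$ the supremum of those $\kappa$ for which every $N$-agent game with $n=1$, satisfying Assumption 2 with $\ell/\mu\le\kappa$, is universally solvable. ■

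Our counterexamples use very regular sets.

*Definition 3:* A *smooth domain* is a nonempty compact set $\{g\le0\}$, where $g\in C^\infty$ and $\nabla g\ne0$ on $\{g=0\}$. A game is *nowhere stable* on it if each of its points $x$ has an improving direction $d$, with $\nabla g(x)^\top d<0$ when $g(x)=0$. ■

Smooth domains are proximally smooth and satisfy the constraint qualification of [2]. A nowhere stable game has no LGNE. It has no GNE either, since at every point some agent gains from an arbitrarily small feasible deviation.

*Lemma 1:* Let $F$ be continuous and let $\gamma$ be a smooth, regular, simple closed curve. Suppose that, for some $c>0$,

$$F_i(\gamma(t))^\top\dot\gamma_i(t)\le-c\|\dot\gamma_i(t)\|\qquad\text{for all }i,t,\tag{1}$$

and that all blocks of $\dot\gamma(t_0)$ are nonzero for some $t_0$. Then the game is nowhere stable on some smooth domain. ■

If $\ell=\mu$, then $F(x)=\mu(x-\bar x)$, and a point of $\mathcal X$ nearest to $\bar x$ is a vLGNE. The next two examples have $\mu=1$ and $\ell=\sqrt{1+\varepsilon^2}$, with $\varepsilon>0$ arbitrary. They explain why Definition 2 concerns LGNEs and scalar strategies.

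*Example 1 (Equal multipliers):* Let $n=1$ and $f_i=x_i^2/2+\varepsilon x_i(Rx)_i$, so that $F(x)=x+\varepsilon Rx$. The smooth domain

$$\mathcal X=\Big\{x:\ (x_1^2+x_2^2-1)^2+\sum_{i\ge3}x_i^2\le1/4\Big\}$$

is invariant under rotations of the first two coordinates. Hence $-Rx\in T(\mathcal X,x)$ for every $x\in\mathcal X$, while $F(x)^\top(-Rx)=-\varepsilon(x_1^2+x_2^2)<0$. No vLGNE exists, although the hypotheses of [2, Th. 4] hold. ■

*Example 2 (Vector strategies):* Let $n\ge2$ and

$$f_i=\frac12\|x_i\|^2+\frac{\varepsilon}{N-1}\,x_i^\top R\sum_{j\ne i}x_j.$$

Take $\gamma_i(t)=(\cos t,-\sin t,0,\dots,0)$ for all $i$. Then $\dot\gamma_i=-R\gamma_i$ and $F_i(\gamma)^\top\dot\gamma_i=-\varepsilon$. By Lemma 1, some smooth domain has no LGNE. ■

## IV. Existence and Nonexistence

From now on $n=1$. The LGNEs then depend only on the signs of the $F_i$, so we may replace $F$ by any map with the same signs.

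*Definition 4:* A map $G:\mathbb R^N\to\mathbb R^N$ is a *response map* if $H:=\mathrm{Id}-G$ satisfies $\operatorname{sgn}H_i(x)=\operatorname{sgn}F_i(x)$ for all $i$ and $x$. ■

The unconstrained best-response map is an example whenever it is well defined and single valued. Under Assumption 2, another example is the forward step

$$G=\mathrm{Id}-\frac{\mu}{\ell^2}F,\qquad\text{with Lipschitz constant }\ q=\sqrt{1-\mu^2/\ell^2}.\tag{2}$$

### A. Existence on Every Compact Set

Lemma 1 shows that closed curves along which all agents move downhill are an obstruction. We exclude them quantitatively, using the size $\|x\|_\star$ of a loop and its uphill length $\beta(x)$, both defined in Appendix A.

*Lemma 2:* There are constants $C_N>1$, given in (12), with $C_N=\frac2\pi\ln N+O(\ln\ln N)$ as $N\to\infty$, such that

$$\Big|\oint G(x)^\top dw\Big|\le q\,C_N\|x\|_\star\|w\|_\star$$

for every $q$-Lipschitz map $G:\mathbb R^N\to\mathbb R^N$ and all loops $x,w$. ■

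*Lemma 3:* For every loop $u$ and $\varepsilon>0$, there is a loop $w$ such that $\|w\|_\star\le1$, $\oint u^\top dw\ge\|u\|_\star-\varepsilon$, and $\dot w_i(t)$ is a nonnegative multiple of $\dot u_i(t)$ for each $i$ and almost every $t$. ■

*Lemma 4:* Let $G$ be a $q$-Lipschitz response map with $qC_N<1$. Then every loop satisfies $\|x\|_\star\le A\,\beta(x)$, where $A=(C_N+1)/(1-qC_N)$. ■

*Assumption 3:* The game has a $q$-Lipschitz response map $G$ for which one of the following holds:

a) $qC_N<1$;

b) each variable enters at most $\nu$ components of $G$, and $q\sqrt\nu<1$. ■

Case b), in which $\nu=N$ is always an admissible count, is a classical diagonal dominance condition. Case a) is the new one.

*Theorem 1 (Existence):* Let $n=1$ and let Assumptions 1 and 3 hold. On every compact box $Q$ with nonempty interior there is a Lipschitz function $V$ such that

$$\limsup_{t\downarrow0}\frac{V(x+td)-V(x)}{t}<0\tag{3}$$

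for every $x\in\operatorname{int}Q$ and every improving direction $d$ at $x$. Every local minimizer of $V$ on a compact set $\mathcal X\subset\operatorname{int}Q$ is an LGNE. In particular, the game is universally solvable. ■

### B. Sharpness

Consider the quadratic games

$$f_i(x)=\tfrac12x_i^2+x_i(Sx)_i,\qquad S^\top=-S.\tag{4}$$

They have $F=I+S$, $\mu=1$, $\ell=\sqrt{1+\|S\|^2}$, and best-response map $-S$.

*Lemma 5:* Suppose that $S_{ij}\ge0$ for $j>i$ and that $\sum_j|S_{ij}|>1$ for every $i$. Then game (4) is nowhere stable on some smooth domain. ■

Define

$$\Gamma_N=\frac2N\sum_{l=1}^{\lfloor N/2\rfloor}\cot\frac{(2l-1)\pi}{2N}=\frac2\pi\ln N+O(1),$$

where the estimate follows from $\cot t=1/t+O(1)$ on $(0,\pi/2]$.

*Theorem 2 (Nonexistence):* For every $N\ge2$ and $q>1/\Gamma_N$, some game (4) with $\|S\|=q$ is nowhere stable on a smooth domain. ■

*Corollary 1 (Threshold):* For every $N\ge2$,

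$$\max\Big\{\frac1{N-1},\frac1{C_N^2-1}\Big\}\le\kappa_N^2-1\le\frac1{\Gamma_N^2}.$$

In particular, $\kappa_2=\sqrt2$ and, as $N\to\infty$,

$$\kappa_N=1+\frac{\pi^2}{8\ln^2N}\Big(1+O\Big(\frac{\ln\ln N}{\ln N}\Big)\Big).$$

The same conclusions hold if only smooth domains are allowed in Definition 2. ■

*Remark 1:* We have not optimized the lower order terms of $C_N$. With the value in (12), case b) of Assumption 3 is the better test up to about $10^4$ agents. ■

## V. Equilibrium Computation

The function $V$ is not explicit in case a), but the agents do not need it. Let $\mathcal X$ be closed and possibly unbounded. For $x\in\mathcal X$, let $I_i(x)$ be the connected component of $\{y:(y,x_{-i})\in\mathcal X\}$ that contains $x_i$. Starting from $x^0\in\mathcal X$, at step $k$ an arbitrarily selected agent $i$ plays a *local best response*:

$$x_i^{k+1}=\operatorname*{argmin}_{y\in I_i(x^k)}f_i(y,x^k_{-i}),\qquad x^{k+1}_{-i}=x^k_{-i}.\tag{5}$$

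The order is *fair* if every agent is selected infinitely often.

*Theorem 3 (Convergence):* Let $n=1$ and let Assumptions 1 and 3 hold.

1) For every closed $\mathcal X$, every $x^0\in\mathcal X$, and every order, (5) is well defined and converges to some $x^*\in\mathcal X$.

2) Suppose also that the order is fair and that $\mathcal X$ is defined by finitely many $C^1$ inequalities, possibly none. Suppose that, for each $i$, every constraint active at $x^*$ either does not depend on $x_i$ or has nonzero derivative in $x_i$ at $x^*$. Then $x^*$ is an LGNE. ■

*Proposition 1:* For the games and domains constructed in Theorem 2, (5) converges for no initial point and no fair order. For the same games on $\mathcal X=\mathbb R^N$, the cyclic order $1,\dots,N$ gives unbounded iterates from $x^0=\mathbf 1$. ■

Thus the critical Euclidean Lipschitz constant of the best-response map lies between $1/C_N$ and $1/\Gamma_N$. It equals $(\pi/2+o(1))/\ln N$, with or without constraints.

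## VI. Application: Network Games

A game has *degree at most* $\Delta$ if each $x_i$ enters $F_j$ for at most $\Delta$ indices $j\ne i$. Define $\kappa_{N,\Delta}$ as in Definition 2, using only such games. The constraint may still couple all agents.

One might expect $\ln\Delta$ to replace $\ln N$ in Corollary 1. It does not: a degree of order $\ln^2N$ is already as harmful as full interaction, up to a constant factor.

*Theorem 4:* There are absolute constants $c_1,c_2>0$ such that, for all $N\ge2$ and $1\le\Delta\le N-1$,

$$c_1\max\Big\{\frac1\Delta,\frac1{\ln^2N}\Big\}\le\kappa_{N,\Delta}^2-1\le c_2\max\Big\{\frac1\Delta,\frac1{\ln^2N}\Big\}.\quad■$$

## VII. Conclusion

For scalar strategies, a sufficiently small ratio $\ell/\mu$ guarantees an LGNE on every nonempty compact set. We have found the leading term of the admissible excess over $1$, and its order on networks. Any such guarantee has to allow unequal multipliers.

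We have not determined $\kappa_N$ exactly for $N\ge3$, nor whether the $\ln\ln N$ term in Lemma 2 is necessary. Convergence rates for (5) are another open direction.

## Appendix A
## Basic Concepts on Loops

A *path* is a finite sequence of points of $\mathbb R^N$ joined by straight segments. The subdivision is part of the data. A *loop* is a closed path, parametrized as a continuous piecewise affine map on $\mathbb T=\mathbb R/\mathbb Z$. We write $\operatorname{len}(x)=\int\|\dot x\|_1dt$.

*Definition 5 (Size of a loop):* An *atom of order* $k>0$ is a loop $\xi$ with values in $[0,1]^N$ and $\operatorname{len}(\xi)\le2k$. A *representation* of a loop $x$ is a finite sum $x=\text{const}+\sum_ra_r\xi_r$, where $a_r\ge0$ and $\xi_r$ is an atom of order $k_r$. Its *weight* is

$$P=\sum_{r,s}a_ra_s\min\{k_r,k_s\}=\Big\|\sum_ra_r1_{(0,k_r]}\Big\|_{L^2(0,\infty)}^2.\tag{6}$$

We set $\|x\|_\star=\inf\sqrt P$, taken over all representations. ■

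By (6), $\|\cdot\|_\star$ is subadditive. Moreover,

$$\operatorname{diam}(x)\le\|x\|_\star\le\operatorname{len}(x)/2.\tag{7}$$

For the first inequality, note that an increment of $\xi_r$ has sum norm at most $k_r$ and maximum norm at most $1$. So increments of $\xi_r$ and $\xi_s$ have inner product at most $\min\{k_r,k_s\}$. For the second, use a single atom of order $1$ with coefficient $\operatorname{len}(x)/2$.

*Definition 6 (Uphill length and work):* Fix a continuous response map. Agent $i$ is *uphill* on a segment with displacement $v$ if $H_i(y)v_i>0$ at some point $y$ of the segment. The *uphill length* $\beta(x)$ of a path is the sum of $|v_i|$ over all segments and all agents uphill on them. The *work* of the path is $W(x)=-\int H(x)^\top dx$. ■

Both quantities are additive under concatenation, and $\beta(x)\le\operatorname{len}(x)$.

## Appendix B
## Proofs

*Proof of Lemma 1:* Parametrize $\gamma$ by arclength. Choose a closed interval $I$ around $t_0$ on which no block of $\dot\gamma$ vanishes, and a smooth periodic $\rho>0$ with $\rho'>0$ outside $I$. In a tubular neighborhood write $x=\gamma(t)+z$ with $z\perp\dot\gamma(t)$, and set $g(x)=(\|z\|^2-\varepsilon^2\rho(t)^2)/2$. For small $\varepsilon$, a cutoff extends $g$ from a smaller tubular neighborhood to a smooth function that is positive elsewhere. On $\mathcal X=\{g\le0\}$ we have $|z^\top\ddot\gamma|\le1/2$ and

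$$\nabla g=z-\frac{\varepsilon^2\rho\rho'}{1-z^\top\ddot\gamma}\,\dot\gamma.$$

Thus $\mathcal X$ is a smooth domain.

Let $b=1+2\max|\rho'/\rho|$. Put $v=\dot\gamma(t)$ if $t\notin I$, and $v=\dot\gamma(t)-bz$ if $t\in I$. On $\{g=0\}$ we have $\nabla g^\top v<0$. In the first case this follows from $\rho'>0$, and in the second from $\nabla g^\top v\le\varepsilon^2(2\rho|\rho'|-b\rho^2)$.

For small $\varepsilon$, (1) and uniform continuity give $F_i(x)^\top v_i<0$ for all $x\in\mathcal X$ and all nonzero blocks $v_i$. On $I$ this uses that $\|\dot\gamma_i\|$ is bounded below and $z=O(\varepsilon)$. So every nonzero block of $v$ gives an improving direction. On the boundary, at least one block satisfies $\nabla_{x_i}g^\top v_i<0$. ■

*Proof of Lemma 2:* Set

$$L=\ln N,\quad K=(L+8)^2,\quad\delta=(L+8)^{-3},\quad m=3\ln\big(18(L+8)^5\big),\quad J=L+2m+1.$$

Fix representations of $x$ and $w$, with weights $P_x$ and $P_w$. For the atoms of either one, write $\sigma_r=\ln k_r$, $\alpha_r=a_r\sqrt{k_r}$, and $\rho_r(v)=\operatorname{dist}(\sigma_r,[v,v+L])$ for $v\in\mathbb R$.

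*Step 1: A Fourier bound.* Write $\partial_\tau y=y(\cdot+\tau)-y$. Its Fourier coefficients have norms $2|\sin(\pi j\tau)|\,\|\hat y(j)\|$, and $\int_0^\infty4\sin^2(\pi j\tau)\tau^{-2}d\tau=2\pi^2|j|$. Parseval's identity and the Cauchy–Schwarz inequality give

$$\Big|\oint y^\top dw\Big|\le2\pi\sum_j|j|\,\|\hat y(j)\|\,\|\hat w(j)\|\le\frac1\pi\int_0^\infty\|\partial_\tau y\|_{L^2}\|\partial_\tau w\|_{L^2}\frac{d\tau}{\tau^2}.$$

Take $y=G(x)$, and put $E_x(v)=\tau^{-1/2}\|\partial_\tau x\|_{L^2}$ with $\tau=e^{-v}$. Then

$$\Big|\oint G(x)^\top dw\Big|\le\frac q\pi\int_{\mathbb R}E_x(v)E_w(v)\,dv.\tag{8}$$

The left side is invariant under a common change of time, which we now choose.

*Step 2: A clock adapted to one scale.* Fix $\zeta\in\mathbb R$. For $j\in\mathbb Z$ let

$$x^{j}=\sum_{\sigma_r\le j-m}a_r\xi_r,\qquad\lambda_j=2\sum_{\sigma_r\le j-m}a_rk_r,\qquad p_j=\frac\delta8e^{-\delta|j-\zeta|}.$$

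Then $\operatorname{len}(x^j)\le\lambda_j$ and $\sum_jp_j\le(2+\delta)/8<1/3$. Form the density $\sum_jp_j\|\dot x^j\|_1/\lambda_j$, omitting terms with $\lambda_j=0$. Add the analogous density for $w$, and a positive constant that makes the total mass $1$. Use the primitive of this piecewise constant density as the new time. Atoms keep their orders, and now $\|\dot x^j\|_1\le\lambda_j/p_j$, and likewise for $w$.

Given $v$, let $j=\lfloor v\rfloor$. Call an atom *low* if $\sigma_r\le j-m$, *high* if $\sigma_r>v+L+m$, and *middle* otherwise. We bound the contribution of each group to $E_x(v)$.

The low atoms sum to $x^j$. Since $16e^\delta\le18$, they contribute at most

$$e^{-v/2}\frac{\lambda_j}{p_j}\le\frac{18}\delta e^{\delta|v-\zeta|}\sum_{\rm low}\alpha_re^{-\rho_r(v)/2}.$$

Since $\|\partial_\tau\xi_r\|\le\sqrt N$, the high atoms contribute at most

$$e^{(v+L)/2}\sum_{\rm high}a_r=\sum_{\rm high}\alpha_re^{-\rho_r(v)/2}.$$

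Finally, $\int(\partial_\tau\xi_r)^\top\partial_\tau\xi_s\,dt\le\int\|\partial_\tau\xi_r\|_1dt\le2k_r\tau$, and symmetrically in $s$. So the middle atoms contribute at most $\sqrt2M_x(v)$, where

$$M_x(v)^2=\sum_{r,s\ \rm middle}a_ra_s\min\{k_r,k_s\}.$$

Altogether,

$$E_x(v)\le e^{\delta|v-\zeta|}\Big(\sqrt2M_x(v)+\frac{18}\delta\sum_{\rho_r(v)\ge m}\alpha_re^{-\rho_r(v)/2}\Big),\tag{9}$$

and likewise for $w$. The right side does not involve the parametrization.

*Step 3: Averaging over the scale.* Let $w_\zeta$ be the part of the representation of $w$ with $|\sigma_r-\zeta|\le K/2$. Then $w=\text{const}+K^{-1}\int w_\zeta\,d\zeta$. For each $\zeta$, apply (8) and (9) to the pair $(x,w_\zeta)$, using the clock of Step 2 for that pair. Define

$$\psi(z)=e^{-\max\{m,\operatorname{dist}(z,[0,L])\}/3},\qquad Y_x(v)=\frac{18}\delta\sum_r\alpha_r\psi(\sigma_r-v).$$

The bracket in (9) for $x$ is at most $\sqrt2M_x+Y_x$, independently of $\zeta$. It remains to integrate the bracket for $w_\zeta$ against $K^{-1}e^{2\delta|v-\zeta|}d\zeta$.

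We have $M_{w_\zeta}(v)\le M_w(v)$. Also, $M_{w_\zeta}(v)$ vanishes outside a $\zeta$-interval of length $K+J$, on which $|v-\zeta|\le K/2+J$. An atom with $\rho_r(v)\ge m$ occurs for a $\zeta$-interval of length $K$, on which $|v-\zeta|\le K/2+J+\rho_r(v)$. Since $1/2-2\delta\ge1/3$, the integral is at most $(1+J/K)e^{\delta(K+2J)}(\sqrt2M_w+Y_w)$. The Cauchy–Schwarz inequality in $v$ now gives

$$\Big|\oint G(x)^\top dw\Big|\le\frac q\pi\Big(1+\frac JK\Big)e^{\delta(K+2J)}\,\|\sqrt2M_x+Y_x\|_{L^2}\,\|\sqrt2M_w+Y_w\|_{L^2}.\tag{10}$$

*Step 4: The remaining norms.* Each atom is middle for a set of $v$ of measure at most $J$. Hence $\|M_x\|_{L^2}^2\le JP_x$.

Let $\chi(z)=e^{-z/2}1_{z\ge0}$ and

$$h(v)=\sum_r\alpha_r\chi(\sigma_r-v)=e^{v/2}\sum_{k_r\ge e^v}a_r.$$

By (6), $\|h\|_{L^2}^2=P_x$. Since $\psi(z-t)\ge e^{-t/3}\psi(z)$ for $t\ge0$, we have $\psi\le\chi*\psi$. Therefore $Y_x(v)\le(18/\delta)\int\psi(z)h(v+z)\,dz$. As $\int\psi=(J+5)e^{-m/3}$, Minkowski's inequality gives

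$$\|Y_x\|_{L^2}\le\frac{J+5}K\sqrt{P_x}.\tag{11}$$

Insert these bounds and their analogues for $w$ in (10), and take the infimum over representations. The inequality follows with

$$C_N=\frac1\pi\Big(1+\frac JK\Big)e^{\delta(K+2J)}\Big(\sqrt{2J}+\frac{J+5}K\Big)^2.\tag{12}$$

Here $J=L+O(\ln L)$, while $J/K$ and $\delta(K+2J)$ are $O(1/L)$. Hence $C_N=2J/\pi+O(1)$, as required. ■

*Proof of Lemma 3:* If $u$ is constant, take $w=0$. Otherwise keep the subdivision of $u$ fixed.

For a nonconstant scalar loop $f$, list in cyclic order the segments on which it is nonconstant. A *peak* is the final time of a rising segment whose successor in the list is falling. A *valley* is defined symmetrically. Peaks and valleys alternate and cut $\mathbb T$ into *runs*, on each of which $f$ is monotone. Let $f^\sharp$ be, on each run, the affine function of $f$ that equals $0$ at the valley and $1$ at the peak. A constant $f$ has no runs, and $f^\sharp=0$.

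Set $u^1=u$. While $u^r$ is nonconstant, let $\xi_r$ have coordinates $(u_i^r)^\sharp$, let $a_r$ be the smallest height of a run among all coordinates, and put $u^{r+1}=u^r-a_r\xi_r$. Let $k_{r,i}$ be the number of peaks of $u^r_i$. Then $\xi_r$ is an atom of order $k_r=\sum_ik_{r,i}$.

On a run of height $h$ we have $\dot u_i^{r+1}=(1-a_r/h)\dot u_i^r$. Each run is therefore flattened or rescaled by a positive factor, and at least one is flattened. It follows that the peaks of $u_i^{r+1}$ are peaks of $u_i^r$, that the same holds for valleys, and that $k_{r+1}<k_r$. The procedure ends with a representation $u=\text{const}+\sum_ra_r\xi_r$, of some weight $P\ge\|u\|_\star^2$.

Let $D_{rs,i}$ be the sum of $\xi_{s,i}$ over the peaks of $u^r_i$, minus its sum over the valleys. If $s\le r$, the nesting of peaks and valleys gives $D_{rs,i}=k_{r,i}$. If $s>r$, then $\dot\xi_{s,i}$ is a nonnegative multiple of $\dot u^r_i$, so $D_{rs,i}$ is the total ascent of $\xi_{s,i}$, namely $k_{s,i}$. In both cases $\sum_iD_{rs,i}=\min\{k_r,k_s\}$.

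Take $\eta>0$ smaller than the duration of every segment. Let $\omega_{r,i}$ rise linearly from $0$ to $1$ on $[t-\eta,t]$ for each peak $t$ of $u_i^r$, fall in the same way before each valley, and be locally constant elsewhere. Set $\omega_{r,i}=0$ if $u_i^r$ is constant. Then $\omega_r$ is an atom of order $k_r$, and $\dot\omega_{r,i}$ is a nonnegative multiple of $\dot u_i$. The loop $w=P^{-1/2}\sum_ra_r\omega_r$ has $\|w\|_\star\le1$. As $\eta\downarrow0$,

$$\oint u^\top dw\to P^{-1/2}\sum_{r,s}a_ra_s\min\{k_r,k_s\}=\sqrt P\ge\|u\|_\star.\quad■$$

*Proof of Lemma 4:* We first split $x$ into two loops. For agent $i$, let $b_i$ be the sum of its signed displacements on the segments where it is uphill. Its other displacements sum to $-b_i$. So a common fraction, in $[0,1]$, of those having the sign of $-b_i$ sums to exactly $-b_i$.

Let $z_i$ accumulate the uphill displacements together with these fractions. Then $z$ is a loop with $\operatorname{len}(z)\le2\beta(x)$, and $\|z\|_\star\le\beta(x)$ by (7). The loop $u=x-z$ satisfies $H_i(x)\dot u_i\le0$ almost everywhere.

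Take $w$ from Lemma 3 applied to $u$. Then $\oint H(x)^\top dw\le0$. Since $H(x)=u+z-G(x)$, Lemma 2 applied to $G$ and to the identity yields

$$\|u\|_\star-\varepsilon\le\oint G(x)^\top dw-\oint z^\top dw\le qC_N\|x\|_\star+C_N\beta(x).$$

Let $\varepsilon\downarrow0$ and use $\|x\|_\star\le\|u\|_\star+\beta(x)$. ■

*Proof of Theorem 1:* In case b), take $V=\|H\|_1$. For a unit improving direction $d$ and small $t>0$,

$$V(x+td)\le\|H(x)+td\|_1+\|G(x+td)-G(x)\|_1\le V(x)-(1-q\sqrt\nu)\,t.\tag{13}$$

In case a), Lemmas 2 and 4 show that every loop satisfies

$$W(x)=\oint G(x)^\top dx\le\|x\|_\star^2\le A^2\beta(x)^2.$$

Let $D$ be the diameter of $Q$ in the sum norm, and let $\bar H=\max_Q\|H\|_\infty$. Closing a path by one segment shows that any path in $Q$ with $\beta\le2D$ has work at most $B:=9A^2D^2+\bar HD$.

Each segment in $Q$ has $\beta\le D$. So any path in $Q$ can be cut at vertices into pieces with $\beta\le2D$, all but the last having $\beta\ge D$. Consequently $W\le B+c\beta$ for every path in $Q$, where $c=B/D$. Define

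$$V(y)=\sup\{W(x)-c\beta(x):\ x\text{ is a path in }Q\text{ starting at }y\}\in[0,B].$$

Prepending the segment from $y$ to $y'$ gives $V(y)\ge V(y')-(\bar H+c)\|y-y'\|_1$, so $V$ is Lipschitz. If $d$ is improving at $y\in\operatorname{int}Q$, then $H(y)^\top d<0$, and a short segment from $y$ to $y+td$ has $\beta=0$. Prepending it gives

$$V(y+td)\le V(y)+\int_0^tH(y+sd)^\top d\;ds,$$

which proves (3).

In either case, let $y$ be a local minimizer of $V$ on $\mathcal X$. If an improving direction $d$ belonged to $T(\mathcal X,y)$, then $\mathcal X$ would contain points $y+t_kd+o(t_k)$ with $t_k\downarrow0$. By (3) and the Lipschitz property, $V$ would eventually be smaller at these points than at $y$. Hence $y$ is an LGNE. A minimizer exists on every nonempty compact set. ■

*Proof of Lemma 5:* Start at $\mathbf 1$. Let agents $1,\dots,N$ move in turn from $1$ to $-1$, and then in turn back to $1$. This is a simple closed polygon. While agent $i$ descends,

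$$F_i(x)=x_i+\sum_j|S_{ij}|\ge\sum_j|S_{ij}|-1>0.$$

By oddness of $F$, the opposite sign holds while it ascends. So (1) holds on each closed edge and, with a smaller $c$, on nearby parallel edges.

We now insert an edge on which all agents move. As $I+S$ is invertible, there is $p$ arbitrarily close to $\mathbf 1$ with all $F_i(p)\ne0$. Let $p'=p-\eta F(p)$ with $\eta>0$ small. Go straight from $p$ to $p'$, let the agents move in turn from $p_i'$ to $-1$, and then in turn from $-1$ to $p_i$. Every closed edge satisfies (1) for some $c>0$.

This polygon is still simple. Indeed, $x\mapsto F(p)^\top x$ decreases strictly along the inserted edge and its two neighbors, and all other nonadjacent edges stay apart.

Convolve the arclength parametrization with a narrow smooth probability density. Near a vertex $y$, the velocity is a convex combination of the two adjacent edge directions. The condition $F_iv_i+c|v_i|\le0$ is convex in $v$, so (1) persists with a smaller $c$. Also, $x\mapsto F(y)^\top x$ decreases strictly along the curve near $y$, so the smoothed curve is regular and simple. All agents move at the middle of the inserted edge, and Lemma 1 applies. ■

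*Proof of Theorem 2:* Let $h=\lfloor N/2\rfloor$ and $\theta_l=(2l-1)\pi/N$. Define $U_{jj}=0$ and, for $j\ne k$,

$$U_{jk}=\frac2N\sum_{l=1}^h\sin\big((k-j)\theta_l\big)=\frac{2\sin^2(h\pi(k-j)/N)}{N\sin(\pi(k-j)/N)}.\tag{14}$$

Then $U$ is skew-symmetric, and $U_{jk}\ge0$ for $k>j$. The $2h$ vectors $v_l^\pm=N^{-1/2}(e^{\pm\mathrm ij\theta_l})_j$ are orthonormal, and $U=\mathrm i\sum_l(v_l^+v_l^{+*}-v_l^-v_l^{-*})$. Hence $\|U\|=1$.

The modulus $|U_{jk}|$ depends only on $k-j$ modulo $N$. Since $e^{\mathrm iN\theta_l}=-1$, a geometric sum gives, for every $j$,

$$\sum_k|U_{jk}|=\frac2N\sum_{l=1}^h\sum_{p=1}^{N-1}\sin(p\theta_l)=\frac2N\sum_{l=1}^h\cot\frac{\theta_l}2=\Gamma_N.$$

Apply Lemma 5 to $S=qU$. ■

*Proof of Corollary 1:* For $q$ as in (2) and any $C>1$, the condition $qC<1$ is equivalent to $\ell^2/\mu^2-1<1/(C^2-1)$. Theorem 1 with $C=C_N$ or $C=\sqrt N$ gives the lower bound. Theorem 2 gives the upper bound, using smooth domains only. Finally, $\Gamma_2=1$, and both $C_N$ and $\Gamma_N$ equal $\frac2\pi\ln N+O(\ln\ln N)$. ■

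*Proof of Theorem 3:* 1) Since $q<1$, the function $H_i(\cdot,x_{-i})$ increases with slope at least $1-q$ and has a unique zero. Update (5) projects this zero onto the closed interval $I_i(x^k)$. So it is well defined, and each step has $\beta=0$. In case b), integrating (13) along the steps shows that their lengths are summable.

In case a), we first prove boundedness. Let $\bar x$ be the fixed point of $G$. We claim that any $y$ can be joined to $\bar x$ with arbitrarily small uphill length. Put $y^0=y$ and $y^{j+1}=y^j-\eta H(y^j)$, with $0<\eta<1$. Then

$$\|y^j-\bar x\|\le(1-\eta(1-q))^j\|y-\bar x\|.$$

If agent $i$ is uphill on step $j$, then $H_i$ changes sign there. As $H$ is $2$-Lipschitz and $H(\bar x)=0$, this implies $|H_i(y^j)|\le2\eta\|H(y^j)\|\le4\eta\|y^j-\bar x\|$. The total uphill length is thus at most $4N\eta\|y-\bar x\|/(1-q)$. Stopping late and adding a segment to $\bar x$ proves the claim.

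Apply Lemma 4 and (7) to the loop that visits $\bar x,x^0,\dots,x^k$ and returns to $\bar x$ in this way. We obtain $\|x^k-\bar x\|\le A\|x^0-\bar x\|_1$, so the sequence has a cluster point $x^*\in\mathcal X$. For $k<k'$, closing the trajectory by one segment gives

$$\operatorname{diam}\{x^k,\dots,x^{k'}\}\le A\|x^k-x^{k'}\|_1.$$

Taking $k$ and $k'$ along a subsequence that tends to $x^*$ shows that the whole sequence converges.

2) Suppose that $d\in T(\mathcal X,x^*)$ is a unit improving direction of agent $i$. Each active constraint $g\le0$ satisfies $\nabla g(x^*)^\top d\le0$. By hypothesis, the inequality is strict unless $g$ does not depend on $x_i$. Hence there is $\eta>0$ such that, for all $x\in\mathcal X$ near $x^*$ and all $t\in[0,\eta]$, the point $x+td$ is feasible and $d$ is improving there. Agent $i$ then moves by at least $\eta$ infinitely often, which contradicts convergence. ■

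*Proof of Proposition 1:* Suppose a fair sequence converged in the domain. Definition 3 would give, at its limit, an improving direction that is feasible for a uniform distance from all nearby feasible points. This is impossible, as in the preceding proof.

On $\mathbb R^N$, suppose that $x\ge c\mathbf 1$ with $c>0$ at the start of a sweep. By induction on $i$, the sign pattern of $U$ shows that the new value of $x_i$ is at most $-q\Gamma_Nc$. The case $x\le-c\mathbf 1$ is symmetric. So each sweep multiplies $\min_i|x_i|$ by at least $q\Gamma_N>1$. ■

*Proof of Theorem 4:* For the map (2) we may take $\nu=\Delta+1$. As in Corollary 1, Theorem 1 gives $\kappa_{N,\Delta}^2-1\ge\max\{1/\Delta,1/(C_N^2-1)\}$. This is the lower bound.

For the upper bound, let $N'=\min\{N,\lfloor e^{\sqrt\Delta}\rfloor\}\ge2$ and $L=\ln N'$. Then $L^2\le\Delta$ and $L^{-2}\le4\max\{1/\Delta,1/\ln^2N\}$. It suffices to find a matrix $S$ as in Lemma 5, of size at most $N'$, with degree at most $\Delta$ and $\|S\|=O(1/L)$. Indeed, give each remaining agent the cost $x_j^2/2$ and add $x_j^2$ to the constraint function. The game stays nowhere stable, because such an agent improves by moving toward $0$ whenever $x_j\ne0$.

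If $N'$ is below an absolute constant, use two agents with $S_{12}=2$. Otherwise take $U$ from (14) in dimension $N'$, and write $\Gamma=\Gamma_{N'}$ and $s=2\Gamma/L^2=O(1/L)$. Independently for $j<k$, keep the pair $\{j,k\}$ with probability $p_{jk}=\min\{1,|U_{jk}|/s\}$. Set $\tilde U_{jk}=-\tilde U_{kj}=U_{jk}/p_{jk}$ for kept pairs, and set all other entries to $0$.

The entries of $\tilde U-U$ are centered and bounded by $s$ in modulus. Their variances in any row sum to at most $s\Gamma=O(1)$. Each row of $\tilde U$ has expected absolute sum $\Gamma$, and at most $L^2/2$ nonzero entries on average. By Bernstein's inequality, the probability that some row has more than $L^2$ nonzero entries, or absolute sum below $\Gamma/2$, is at most $2e^{L-cL^2}$ for an absolute $c>0$.

We also use the following bound [17, Cor. 3.12 and Rem. 3.13]. Let $Z$ be a symmetric $p\times p$ matrix whose entries on and above the diagonal are independent, centered, and bounded by $s$ in modulus. If the variances in each row sum to at most $\sigma^2$, then

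$$\Pr(\|Z\|\ge C\sigma+t)\le p\,e^{-t^2/(Cs^2)}\qquad(t\ge0),$$

where $C$ is absolute. Apply this with $t=1$ to $Z=\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}$, where $Y$ is the upper triangular part of $\tilde U-U$. It gives $\|\tilde U\|\le1+2\|Y\|=O(1)$ with probability tending to $1$.

For large $N'$, some realization has all three properties. Then $S=3\tilde U/\Gamma$ is the required matrix. ■
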